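# WHEN A LOCAL ASSOCIATIVE MEMORY LETS GO OF A CUE IT HAS ACCEPTED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The escape and retrieval field (ERF) surrounds each stored item with a truncated Gaussian well whose pull at the edge equals a shared outward drift. An isolated well keeps every cue that starts in it. The wells used in practice overlap, however, and overlapping pulls can cancel. We ask whether other memories can make the field expel a cue that one memory accepts. The answer depends on how the energy is descended. Under gradient flow, for every store and all radii, the expelled cues form a null set, and almost every cue is recognised exactly when some memory would recognise it alone. Under the ERF's discrete update, every store with geometric radii can be erased: adding memories makes the run reject any prescribed distribution of accepted cues with probability arbitrarily close to one. This failure is avoidable. Whenever the update leaves the union of the supports, a step that uses one active well stays inside and has strictly lower energy. Substituting that step gives a convergent descent with the same energy and fixed points, which retains every accepted cue under arbitrary overlap. It attains the optimal capacity exponent for recognition at every tolerance. These guarantees concern the decision to answer; they do not certify the identity retrieved.

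## 1 INTRODUCTION

A memory that rejects unfamiliar cues through its dynamics should not also reject the cues it was built to accept. The ERF of Anonymous (2027) assigns a ball, its support, to each stored item. Its static rule accepts the union of these balls, and its dynamics combine attraction inside the balls with a drift away from a reference point. The two forces are balanced at the edge of every ball, which makes an isolated support forward invariant.

Isolation fails where the ERF is used. Its fitted supports overlap, and no well is isolated in its one-exemplar experiments. Its authors observe that runs agree with the static rule on all sampled cues in crowded stores, but their retention guarantee does not cover those stores. Nor does retention follow from energy descent. Without a drift, the union of the supports would be a sublevel set of the energy. With the drift, the energy is unbounded below outside the union, and two wells can cancel each other while the drift carries the state out between them.

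We therefore ask: *can storing more items make the field expel a cue that lies in a support?* We find that boundary balance, although imposed on one well at a time, controls any number of overlapping wells. The original update does not exploit this fully, and a small change to it does.

The contributions are as follows.

- **Recognition without interference.** For the gradient flow, the recognised set of a store is the union of the recognised sets of its members, up to a set of dimension at most $d-1$. This fails for any weaker edge pull.
- **Erasure by the discrete update.** Every store with geometric radii has an extension that rejects nearly all of its accepted cues. We also give overlap conditions that exclude any loss, sharp for two equal wells.
- **Exact retention under arbitrary overlap.** Every step out of the supports is beaten in energy by a single-well step. This removes the isolation hypothesis from the ERF's retention guarantee and more than doubles its certified exponent for recognition.

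## 2 THE FIELD UNDER OVERLAP

We first restate the field, then treat its gradient flow, its standard update and the repaired update. Appendices A and B contain the proofs, and Appendix C discusses earlier work.

### 2.1 Supports, energy and update

Let $d\ge2$ and place the reference point at the origin. A *store* is a family of $K$ memories $m_i\in\mathbb R^d$ with radii $R_i>0$; repetitions are allowed. Write $B_i$ for the open ball $B(m_i,R_i)$, and set

$$
\Omega=\bigcup_iB_i,\qquad S(x)=\{i:x\in B_i\},\qquad U=\max_i(\|m_i\|+R_i).
$$

Fix $\theta\in(0,\pi/2)$ and a cutoff $\kappa\in(0,e^{-1/2})$, and put $s=\sin\theta$ and $L=\ln(1/\kappa)$. The radii are *geometric* if $R_i=s\|m_i\|$. Define

$$
q_i=1-\frac{\|x-m_i\|^2}{R_i^2},\qquad \psi_i=\frac{R_i}{2L}\big(e^{Lq_i}-1\big),\qquad F(x)=\|x\|+\sum_i\max(\psi_i,0). \tag{1}
$$

The ERF energy is $E=-\lambda F$ with $\lambda>0$, so lower energy means larger $F$. The drift is $u=x/\|x\|$; at the origin we let $u$ be any fixed unit vector. Well $i$ exerts the force $-g_i$, where

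$$
a_i=e^{Lq_i}/R_i,\qquad g_i=a_i(x-m_i)=-\nabla\psi_i .
$$

*Boundary balance* is the identity $\|g_i\|=\|u\|=1$ on $\partial B_i$.

For a set $T$ of memories, let $v_T=u-\sum_{i\in T}g_i$. At $x\in\Omega$, with $S=S(x)$, the *standard update* is

$$
x^+=x+hv_S,\qquad h=\min\Big(\kappa\ell,\frac1A\Big),\qquad A=\sum_{i\in S}a_i,\qquad \ell=\frac{\sum_{i\in S}e^{Lq_i}R_i}{\sum_{i\in S}e^{Lq_i}}. \tag{2}
$$

Outside $\Omega$ it is $x^+=(1+\kappa s)x$. These are Eqs. (4)–(5) of Anonymous (2027), whose weights are $w_i=\kappa e^{Lq_i}$. On $\Omega$ we have $h\ge h_0:=\kappa\min_iR_i/K$.

We impose no step budget or stopping tolerance. A trajectory *recognises* its cue if it eventually stays in $\Omega$, and *rejects* it if it diverges, as it must once $\|x\|>U$. The *shadow* of the store consists of the cues whose outward ray meets a support:

$$
\Omega^*=\bigcup_i\Omega_i^*,\qquad \Omega_i^*=\{rx:x\in B_i,\ 0<r\le1\}.
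$$

### 2.2 Retention under the gradient flow

The force jumps at the support spheres. A *flow trajectory* is therefore an absolutely continuous solution of $\dot x\in\partial F(x)$, where $\partial F$ is the Clarke gradient. Such solutions exist for all time but need not be unique (Filippov, 1988).

**Theorem 1 (the flow recognises what its memories recognise).** *Consider any store with any radii.*

*(i) There is a set $N$ of Hausdorff dimension at most $d-1$ such that every flow trajectory from $x_0\notin N$ behaves as follows. It stays in $\Omega$ if $x_0\in\Omega$. It enters $\Omega$ and stays there if $x_0\in\Omega^*\setminus\Omega$. It diverges if $x_0\notin\Omega^*$.*

*(ii) Suppose instead that every well in Eq. (1) is multiplied by $\beta\in(0,1)$. Then a single memory rejects a nonempty open subset of its support, whereas a store of sufficiently many copies of that memory retains the whole support.*

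By (i), the flow's verdict on almost every cue is the logical OR of the single-memory verdicts, even though the wells may merge and their minima may move. By (ii), boundary balance is the weakest edge pull with this property.

### 2.3 Erasure under the standard update

One might expect a discrete update to lose only a thin layer around $N$. The standard update can instead funnel almost everything into that layer.

**Theorem 2 (every store can be erased).** *Fix $d$, $\kappa$ and $\theta$. Let $M$ be a store with geometric radii, $\mathbb P$ a Borel probability measure on the union of its supports, and $\varepsilon>0$. There is a finite store $M'\supset M$, with geometric radii and the same reference point, on which the standard update rejects a cue drawn from $\mathbb P$ with probability at least $1-\varepsilon$.*

Taking $\mathbb P$ uniform on the memories of $M$ and $\varepsilon<1/K$ makes the field reject every original memory. If $\mathbb P$ has a density, the flow on the same store $M'$ retains the cue with probability one.

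The next statement gives conditions under which no cue is lost.

**Proposition 3 (deep overlaps do not leak).** *Under the standard update:*

*(i) $\Omega$ is forward invariant if every intersecting pair of supports satisfies $\|m_i-m_j\|^2\le R_i^2+R_j^2$. If no point lies in three supports, it suffices that every such pair satisfies*
$$\|m_i-m_j\|^2\le R_i^2+R_j^2+R_iR_j .$$

*(ii) A store of two memories with equal geometric radii $R$ rejects a nonempty open subset of $\Omega$ if and only if $\sqrt3R<\|m_1-m_2\|<2R$.*

*(iii) In any store, a run from $x_0\in\Omega$ with $F(x_0)\ge U$ stays in $\Omega$.*

### 2.4 A guarded update that retains every cue

For $x\in\Omega$, a step size $0<h\le1/A$ and $i\in S(x)$, define the *single-well step* and its *score* by

$$
x^{(i)}=x+h(u-g_i),\qquad \sigma_i=\frac{\psi_i(x)}h+\Big(1-\frac{ha_i}2\Big)\|u-g_i\|^2. \tag{3}
$$

This step stays in $B_i$. It ignores the other wells, so in general it can raise the energy. The main inequality says that the best-scoring one does better than the joint step whenever the joint step would exit.

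**Theorem 4 (leaving is never the best step).** *Take any store, any radii, $x\in\Omega$ and $0<h\le1/A$. Suppose that $x+hv_S\notin\Omega$, and let $i\in S$ maximise $\sigma_i$. Then*

$$
x^{(i)}\in B_i,\qquad F(x^{(i)})>F(x+hv_S),\qquad F(x^{(i)})\ge F(x)+\tfrac29h .
$$

The constant depends on neither the dimension, the number of active wells nor the ratios of their radii. A rule that simply takes the lowest-energy candidate among the joint and single-well steps therefore never leaves $\Omega$.

We use the smallest such change. The *guarded update* is the standard update, except that a step from $\Omega$ to its complement is replaced by the single-well step of largest score. Like the standard update, it costs $O(Kd)$ operations per step.

**Theorem 5 (the union holds its trajectories).** *For any store and any radii, the guarded update has the same fixed points as the standard update and never increases the energy. Moreover:*

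*(i) Every run started in $\Omega$ stays in $\Omega$, and every run from a nonzero cue outside $\Omega^*$ diverges without meeting a support.*

*(ii) A run from $x_0\in\Omega$ uses the guard at most $9(\sup_\Omega F-F(x_0))/(2h_0)$ times. It converges to a point $x_\infty\in\overline\Omega$ with $0\in\partial F(x_\infty)$.*

## 3 CONSEQUENCES

### 3.1 A lost cue at the default parameters

Take two orthogonal unit memories with geometric radii, at the values $\kappa=0.1$ and $\theta=48.2^\circ$ that Anonymous (2027) use for MNIST. Their midpoint is about $0.95R$ from each, so the static rule accepts it.

By symmetry, the run from the midpoint stays on its ray. At outward displacement $rR$, both wells are active for $r<r_*=(1-1/(2s^2))^{1/2}\approx0.317$. Their combined backward pull is $2re^{L(r_*^2-r^2)}$. This increases on $[0,r_*]$, because $r_*<(2L)^{-1/2}\approx0.466$, and so it stays below $0.64$.

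Here $h=0.1R$, so each step increases $r$ by at least $0.036$. The run leaves both supports within nine steps and diverges. The flow has an escaping trajectory on the same ray, which shows that the exceptional set in Theorem 1 cannot be dropped. The guarded run retains the cue.

### 3.2 Recognition capacity

With geometric radii, write $\tau=\sin^2\theta$ for the *tolerance*. A cue is *familiar* if $\|x_0-m_i\|^2<\tau\|m_i\|^2$ for some $i$.

**Corollary 6 (the optimal exponent).** *Let $\tau,\varepsilon\in(0,1)$.*

*(i) On every store with $K\le2\varepsilon\,\tau^{-(d-1)/2}$, the guarded update recognises every familiar cue. It rejects a nonzero cue of uniformly random direction with probability at least $1-\varepsilon$.*

*(ii) Let the memories be independent and uniform on the unit sphere. Suppose that a decision rule accepts every familiar cue, and rejects an independent uniform cue of norm $\cos\theta$ with probability at least $1-\varepsilon$. Then*
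$$K\le\sqrt{2\pi d}\,\ln\tfrac1{1-\varepsilon}\;\tau^{-(d-1)/2}.$$

The optimal exponent for recognition is thus $\frac12\ln(1/\tau)$. The isolation certificate of Anonymous (2027, Corollary 11) gives $\frac14\ln\frac1{4\tau(1-\tau)}$, for random directions and $\tau<\frac12$. The new exponent is more than twice as large on that range. It also holds for arbitrary stores, and covers the tolerances $0.632$ and $0.718$ of their one-exemplar stores.

Two qualifications apply. Their certificate also guarantees identity, which ours does not. The static rule reaches our exponent by a union bound; what is new is that a convergent descent of the ERF energy reaches it.

## 4 DISCUSSION

**What boundary balance provides.** A condition on each well separately is enough for retention under every overlap. It holds for almost every cue in continuous time, and for every cue under the guarded update.

**How the counterexample relates to the experiments.** Theorem 2 is a worst-case statement. Its construction repeats memories many times, spans a wide range of norms and may need long runs, so it does not contradict the agreement measured on sampled cues. Unequal norms are needed to lose a stored item at $\kappa=0.1$. Indeed $\psi_i(m_i)>1.95R_i$ there, so Proposition 3(iii) protects every memory of an equal-norm geometric store.

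**What is not covered.** A retained cue may converge to a mixture of memories or to a saddle point. For cues in $\Omega^*\setminus\Omega$, we determine the verdict of the flow only, since a discrete step can jump over a support that its ray grazes.

## REPRODUCIBILITY STATEMENT

All results are proved below. No claim depends on a simulation.

## A PROOFS OF THE RETENTION RESULTS

### A.1 The gradient flow

**Proof of Theorem 1.**

*Backward stability.* The Hessian of $\psi_i$ is $-a_iI$ plus a positive semidefinite matrix, and $a_i\le1/(\kappa R_i)$. Hence $F+\frac C2\|x\|^2$ is convex for $C=\sum_i1/(\kappa R_i)$, and

$$
\partial F(x)=\partial\|x\|-\sum_{q_i>0}g_i-\sum_{q_i=0}[0,1]\,g_i .
$$

Monotonicity of the convex subdifferential gives $\langle v-w,x-y\rangle\ge-C\|x-y\|^2$ for $v\in\partial F(x)$ and $w\in\partial F(y)$. By Gronwall's inequality, any two trajectories satisfy

$$
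\|x(0)-y(0)\|\le e^{Ct}\|x(t)-y(t)\|. \tag{4}
$$

If some trajectory has $x(t)=p$, define $\Xi(p,t)=x(0)$. By Eq. (4), this does not depend on the trajectory. All speeds are at most $1+K/\kappa$, so Eq. (4) also shows that $\Xi$ is Lipschitz in $(p,t)$ on each part of its domain where $t$ is bounded.

*The exceptional set.* Let $\Gamma$ be the set of points that lie on two distinct support spheres. It is a finite union of $(d-2)$-spheres and points. The set $N_0$ of cues from which some trajectory meets $\Gamma$ is the image under $\Xi$ of a subset of $\Gamma\times[0,\infty)$. It therefore has dimension at most $d-1$. Each $\Omega_i^*$ is bounded, open and convex, so its boundary has dimension $d-1$. Put

$$
N=N_0\cup\{0\}\cup\bigcup_i(\partial B_i\cup\partial\Omega_i^*).
$$

*No exit through a single sphere.* Suppose that a trajectory in $\Omega$ first reaches $\partial\Omega$ at $p\notin\Gamma$. A neighbourhood of $p$ meets only one support $B_i$, stored $n\ge1$ times. Shortly before the exit, $d_i=\|x-m_i\|$ satisfies

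$$
\dot d_i\le1-n\|g_i\|\le1-d_i/R_i. \tag{5}
$$

Thus $R_i-d_i$ decays at most exponentially and cannot reach zero, a contradiction. A trajectory from $x_0\notin N$ therefore never leaves $\Omega$ once inside.

*Cues outside the supports.* Let $x_0\notin N\cup\Omega$. The trajectory follows its ray until it meets $\overline\Omega$. If $x_0\notin\Omega^*$, then $x_0$ lies in no $\overline{\Omega_i^*}$. Its ray misses $\overline\Omega$, and the trajectory diverges.

Otherwise, let $p\in\partial B_i$ be the first contact, so that $p\notin\Gamma$. Then $x_0\in\overline{\Omega_i^*}$, and hence $x_0\in\Omega_i^*$. The ray therefore passes through the open ball, which gives $\langle u,p-m_i\rangle<0$. Near $p$, every element of $\partial F$ has the form $u-\gamma g_i$ with $\gamma\ge0$, and strictly decreases $d_i$. The trajectory enters $\Omega$, which proves (i).

*Weaker wells.* For a single memory, choose $p\in\partial B_1$ with $\|p\|=U$. In a neighbourhood of $p$,
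$$\tfrac d{dt}\|x\|\ge1-\beta\|g_1\|\ge(1-\beta)/2 .$$
Speeds are bounded, so every trajectory starting close enough to $p$ reaches $\|x\|>U$ before leaving this neighbourhood. With $n\ge1/\beta$ copies, Eq. (5) holds with $n\beta$ in place of $n$, and the whole support is retained. □

### A.2 One step near an exit

Throughout this subsection, $x\in\Omega$ and $0<h\le1/A$. Put $b_i=ha_i$ and $b_T=\sum_{i\in T}b_i$, so that $b_T\le1$ for $T\subset S$.

**Lemma 7 (partial steps).** *For every nonempty $T\subset S$, the point $x+hv_T$ lies in the convex hull of $\bigcup_{i\in T}B_i$, and*

$$
F(x+hv_T)\ge\|x\|+\sum_{i\in T}\psi_i(x)+h\Big(1-\frac{b_T}2\Big)\|v_T\|^2 .
$$

**Proof.** With $A_T=\sum_{i\in T}a_i$,
$$x+hv_T=(1-b_T)x+\sum_{i\in T}b_i\,(m_i+u/A_T).$$
Since $1/A_T\le1/a_i<R_i$, this proves the first claim. Convexity of the exponential gives

$$
\psi_i(y)\ge\psi_i(x)-\langle g_i,y-x\rangle-\tfrac{a_i}2\|y-x\|^2 .
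$$

Combine this with $\|y\|\ge\|x\|+\langle u,y-x\rangle$ and $F(y)\ge\|y\|+\sum_{i\in T}\psi_i(y)$, at $y=x+hv_T$. □

Write $v=v_S$ and $V=\|v\|$. The cases $T=S$ and $T=\{i\}$ give $x^{(i)}\in B_i$ and

$$
F(x+hv)\ge F(x)+\tfrac h2V^2,\qquad F(x^{(i)})\ge\|x\|+h\sigma_i. \tag{6}
$$

**Proof of Theorem 4.** Let $n=|S|$ and $\sigma=\max_{i\in S}\sigma_i$. Since the joint step exits, Lemma 7 gives $n\ge2$. We show that $\sigma>\max(V,2/3)$.

*The exit inequalities.* For $i\in S$, expand $\|x+hv-m_i\|^2\ge R_i^2$ and multiply by $a_i/h$:

$$
2\langle v,g_i\rangle+b_iV^2\ \ge\ \frac{a_iR_i^2q_i}h=\frac{e^{2Lq_i}q_i}{b_i}\ \ge\ q_i>0. \tag{7}
$$

Sum over $i$, using $\sum_ig_i=u-v$ and $b_S\le1$. This gives

$$
\langle u,v\rangle>V^2/2,\qquad\text{and hence}\qquad V<2. \tag{8}
$$

*A bound on the best score.* The definitions give

$$
\|g_i\|^2=e^{2Lq_i}(1-q_i)\ge1-q_i,\qquad \frac{\psi_i}h\ge\frac{R_iq_i}{2h}\ge\frac{q_i}{2b_i}\ge\Big(1-\frac{b_i}2\Big)q_i, \tag{9}
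$$

where the last inequality is $(1-b_i)^2\ge0$. Substituting into Eq. (3) yields
$$\sigma_i\ge(2-b_i)(1-\langle u,g_i\rangle).$$
Since $1/(2-b_i)\le(1+b_i)/2$ and $\sigma>0$,

$$
n-1+\langle u,v\rangle=\sum_{i\in S}(1-\langle u,g_i\rangle)\le\sigma\sum_{i\in S}\frac{1+b_i}2\le\sigma\,\frac{n+1}2 .
$$

With Eq. (8), this becomes

$$
\sigma>\frac{2(n-1)+V^2}{n+1}=V+\frac{(2-V)(n-1-V)}{n+1}.
$$

Thus $\sigma>2/3$ for every $n\ge2$, and $\sigma>V$ for $n\ge3$.

*Two active wells.* Let $S=\{1,2\}$ with $b_2\le b_1$. Then $b_2\le\frac12$ and $1-b_1/2\ge(1+b_2)/2$. By Eqs. (7) and (9),

$$
\|u-g_1\|^2=\|v+g_2\|^2\ge(1-b_2)V^2+1\ge2V\sqrt{1-b_2}.
$$

As $\psi_1>0$, we obtain $\sigma_1>(1+b_2)\sqrt{1-b_2}\,V\ge V$. The last step holds because $(1+b)^2(1-b)=1+b(1-b-b^2)\ge1$ on $[0,\frac12]$.

*The energy comparison.* Since $x+hv\notin\Omega$, we have $F(x+hv)=\|x+hv\|\le\|x\|+hV$. For the maximising $i$, Eq. (6) gives
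$$F(x^{(i)})-F(x+hv)\ge h(\sigma-V)>0 .$$
Adding the first inequality of Eq. (6),

$$
F(x^{(i)})-F(x)\ge h\Big[\max\big(\tfrac23-V,0\big)+\tfrac12V^2\Big]\ge\tfrac29h,
$$

since the bracket is smallest at $V=2/3$. □

### A.3 Guarded runs and capacity

**Proof of Theorem 5.** Theorem 4 makes $\Omega$ invariant. Together with Eq. (6), it shows that $F$ never decreases on steps from $\Omega$. Outside $\Omega$, we have $F(x^+)\ge\|x^+\|\ge\|x\|=F(x)$. A point where the guard is used is fixed by neither update, and elsewhere the two updates agree. A nonzero cue outside $\Omega^*$ moves geometrically along a ray that meets no support. This proves everything except (ii).

Each use of the guard raises $F$ by at least $2h_0/9$, which gives the stated count. The run is therefore eventually standard.

For convergence we follow Absil et al. (2005). The inequality of Łojasiewicz (1963) states the following. For a real-analytic function $\Phi$, a compact set and a value $F^*$, there are $\vartheta\in(0,1)$ and $C>0$ such that $|\Phi-F^*|^\vartheta\le C\|\nabla\Phi\|$ at all points of the set where $\Phi$ is close enough to $F^*$.

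Take $F^*=\lim_tF(x_t)$. Apply the inequality on $[0,U]\times\mathbb S^{d-1}$ to the finitely many analytic functions
$$\Phi_T(r,u)=r+\sum_{i\in T}\psi_i(ru).$$
They satisfy $\|\nabla\Phi_T\|\le\max(1,U)\|v_T\|$, and $F=\Phi_{S(x)}$ at $x=ru$. Put $\Delta_t=F^*-F(x_t)$ and $v_t=v_{S(x_t)}(x_t)$. For suitable $\vartheta$ and $C$ and all large $t$, we then have $\Delta_t^\vartheta\le C\|v_t\|$.

Equation (6) gives $\Delta_t-\Delta_{t+1}\ge\frac12\|v_t\|\,\|x_{t+1}-x_t\|$. If some $\Delta_t=0$, the run is stationary from then on. Otherwise, concavity gives

$$
\Delta_t^{1-\vartheta}-\Delta_{t+1}^{1-\vartheta}\ge(1-\vartheta)\Delta_t^{-\vartheta}(\Delta_t-\Delta_{t+1})\ge\frac{1-\vartheta}{2C}\|x_{t+1}-x_t\|.
$$

The run has finite length and converges. Since $h\ge h_0$, we have $v_t\to0$. The graph of $\partial F$ is closed, so $0\in\partial F(x_\infty)$. □

**Proof of Corollary 6.** Let $p$ be the normalised measure of a spherical cap of half-angle $\theta$. We use the standard bounds, proved in Anonymous (2027, Lemma 9):
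$$\tau^{(d-1)/2}/\sqrt{2\pi d}\ \le\ p\ \le\ \tfrac12\tau^{(d-1)/2}.$$

(i) The familiar cues are exactly $\Omega$. Each $\Omega_i^*$ lies in the cone of half-angle $\theta$ about $m_i$, so the random cue lies in $\Omega^*$ with probability at most $Kp\le\varepsilon$. Apply Theorem 5(i).

(ii) A cue of norm $\cos\theta$ lies in $B_i$ exactly when its angle to $m_i$ is less than $\theta$. Hence $1-\varepsilon\le(1-p)^K\le e^{-Kp}$, and the lower bound on $p$ gives the claim. □

### A.4 Safe overlaps

**Proof of Proposition 3.**

*(i) Invariance.* Suppose that a standard step exits from $x$. Sum Eq. (7), using $1/h\ge A$ and $b_S\le1$. With $g=\sum_{i\in S}g_i=u-v$,

$$
A\sum_{i\in S}a_iR_i^2q_i\le2\langle v,g\rangle+V^2=1-\|g\|^2 .
$$

Put $\omega_i=a_iR_i>1$ and $C_{ij}=(R_i^2+R_j^2-\|m_i-m_j\|^2)/(2R_iR_j)$. Then
$$\langle x-m_i,x-m_j\rangle=R_iR_jC_{ij}-\tfrac12(R_i^2q_i+R_j^2q_j).$$
Expanding $\|g\|^2$ turns the inequality into $\sum_{i,j\in S}\omega_i\omega_jC_{ij}\le1$. Since $C_{ii}=1$, this is impossible when all $C_{ij}\ge0$. If $S=\{1,2\}$ and $C_{12}\ge-\frac12$, the sum is at least $\omega_1^2+\omega_2^2-\omega_1\omega_2\ge\omega_1\omega_2>1$, which is again impossible.

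*(ii) Two equal wells.* Part (i) gives necessity. For sufficiency, rescale so that the memories are $\cos\alpha\,e\pm\sin\alpha\,f$, with $e,f$ orthonormal. The hypothesis says that $\delta=(s^2-\sin^2\alpha)^{1/2}$ lies in $(0,s/2)$.

The axis leaves both closed supports at $p=(\cos\alpha+\delta)e$. As $x\to p$ within $B_1\cap B_2$, we have $v_S\to(1-2\delta/s)e$, and $h$ tends to a positive limit. So $x^+$ tends to an axial point beyond $p$. That point lies outside the compact set $\{ry:y\in\overline\Omega,\ 0\le r\le1\}$. Every cue in $B_1\cap B_2$ close enough to $p$ is therefore rejected.

*(iii) The energy barrier.* By Lemma 7, a first state $x_t\notin\Omega$ would lie in the convex hull of the open supports. Then $F(x_t)=\|x_t\|<U\le F(x_0)$, which contradicts Eq. (6). □

## B ERASING A STORE

This appendix proves Theorem 2. We add three groups of memories. A *chain* collects all accepted cues. A *ladder* on one axis carries them outward while their angle to the axis tends to zero. A family of symmetric *pairs* then releases them.

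Fix orthonormal vectors $e,f$, and write $x=ze+y$ with $y\perp e$. *Axial* means in the direction $e$. With geometric radii, a memory active at $x$ satisfies

$$
\frac{\|x\|}{1+s}<\|m_i\|<\frac{\|x\|}{1-s},\qquad \frac{1-s}{s\|x\|}\le a_i\le\frac{1+s}{\kappa s\|x\|}. \tag{10}
$$

By Lemma 7, a step from $\Omega$ multiplies the norm by at most $\Lambda=(1+s)/(1-s)$.

We use a quadrature bound of Koksma type. Let a measure $\mu$ on $(0,\infty)$ be carried by disjoint intervals of mass one, and choose a point $\nu_j$ in each. If $\xi$ has bounded variation and compact support in $(0,\infty)$, then for all $z>0$,

$$
\Big|\sum_j\xi(z/\nu_j)-\int\xi(z/\nu)\,d\mu(\nu)\Big|\le\operatorname{Var}\xi . \tag{11}
$$

Indeed, each interval contributes at most the oscillation of the integrand on it.

### B.1 A ladder that pushes outward

The axial force of a memory $\nu e$ at the point $ze$ is $\xi(z/\nu)$. Here $\xi(w)=re^{L(1-r^2)}$ with $r=(1-w)/s$ when $|r|<1$, and $\xi(w)=0$ when $|r|>1$. At $|r|=1$ we allow either value, so the bounds below hold whether or not a well is counted on its own sphere.

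The function $\xi$ is odd about $w=1$ and positive on $(1-s,1)$. Hence $I_0=\int\xi(w)\,dw/w>0$. Apply Eq. (11) with $d\mu=d\nu/(\nu\ln\rho)$. For a fixed $\rho>1$ close enough to one,

$$
\sum_{j\in\mathbb Z}\xi(z\rho^{-j})\ge\frac{I_0}{\ln\rho}-\operatorname{Var}\xi\ge1\qquad(z>0). \tag{12}
$$

There is consequently an $\eta\in(0,1)$ such that the memories $\rho^je$, $j\in\mathbb Z$, exert total axial force at least $\frac12$ whenever $z>0$ and $\|y\|\le\rho\eta z$. Otherwise, dilation by powers of $\rho$ would give counterexamples with $z\in[1,\rho]$ and $y\to0$. A convergent subsequence with a constant active set would contradict Eq. (12).

Call $\rho^je$, $0\le j\le J$, the *rungs*, and define the tube
$$\mathcal T=\{z\ge1/\rho,\ \|y\|\le\eta\}.$$
In $\mathcal T$, the omitted memories with $j<0$ would exert nonpositive axial force. Those with $j>J$ would be inactive for $\|x\|\le(1-s)\rho^J$. On that part of $\mathcal T$, one copy of the ladder therefore exerts axial force at least $\frac12$.

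### B.2 A chain that collects every cue

Since $\mathbb R^d\setminus\{0\}$ is path connected, there are nonzero points $p_1,\dots,p_n,p_{n+1}=e$ with two properties. The first $n$ include every memory of $M$, and each $p_k$ lies in the support of $p_{k+1}$. Add $Q^k$ copies of $p_k$ for $k\le n$, and $Q^{n+1}$ copies of every rung. In this subsection, implied constants depend on neither $Q$ nor $J$.

If an added memory is active, Eq. (10) gives $\ell A\ge Q/\Lambda$. For large $Q$, we then have $h=1/A$ and

$$
x^+=\frac{u+\sum_{i\in S}a_im_i}A. \tag{13}
$$

*Reaching the tube.* Let $D$ be the union of the supports of $p_1,\dots,p_{n+1}$. It is bounded and contains every cue accepted by $M$. Let $x\in D$.

If no rung is active, let $k$ be the largest active chain index. Equation (13) gives $x^+=p_k+O(1/Q)$, which lies in the support of $p_{k+1}$ for large $Q$. If a rung is active, it gives $x^+=\bar\nu e+O(1/Q)$ with $1\le\bar\nu=O(1)$, so that $x^+\in\mathcal T$. Every run from $D$ thus reaches $\mathcal T$ within $n+1$ steps, through states of norm $O(1)$.

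*Moving along the tube.* Let $x\in\mathcal T$ with $\|x\|\le(1-s)\rho^J$. At least one and at most $O(1)$ distinct rungs are active, so $A\|x\|$ is of order $Q^{n+1}$. The axial component of $v_S$ is at least $\frac12Q^{n+1}-O(Q^n)$. For large $Q$, it follows that $z^+\ge(1+\gamma)z$ with a constant $\gamma>0$.

In the transverse part of Eq. (13), the rungs contribute nothing, and the drift contributes $y/(A\|x\|)=O(Q^{-n-1})$. The remaining memories are active only in $D$, where they contribute $O(1/Q)$. Hence $x^+\in\mathcal T$ for large $Q$.

Fix such a $Q$. The update commutes with dilations, so we now rescale everything by $\rho^{-J}$. The rungs become $\rho^{-j}e$ for $0\le j\le J$, and the tube has width at most $\rho^{-J}$.

### B.3 Pairs that open an exit

Consider the infinite ladder $\{\rho^{-j}e\}_{j\ge0}$, with multiplicity $Q^{n+1}$. On the axis, its force is nonnegative for $0<z<1-s$ by Eq. (12). It is at least $-P$ on $[1-s,1+s]$ for some $P>0$, and it vanishes beyond.

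For $0<\alpha<\theta$, a *pair* of norm $\nu$ consists of the two memories $\nu(\cos\alpha\,e\pm\sin\alpha\,f)$. On the axis, their transverse forces cancel. Their axial force is $\chi_\alpha'(z/\nu)$, where

$$
\chi_\alpha(w)=\frac sL\max\Big(e^{L[\delta^2-(w-\cos\alpha)^2]/s^2}-1,\ 0\Big),\qquad \delta^2=s^2-\sin^2\alpha .
$$

As $\alpha\uparrow\theta$, the support of $\chi_\alpha$ shrinks to $\{\cos\theta\}$. Moreover $Z_\alpha:=\int\chi_\alpha\to0$ and $\operatorname{Var}\chi_\alpha'=O(\delta)\to0$.

Choose a nonnegative $C^1$ function $G$ with compact support in $(0,\infty)$ such that
$$H(z):=G'(z/\cos\theta)/\cos^2\theta$$
is at least $P$ on $[1-s,1+s]$ and at least $-\frac14$ everywhere. A function that rises steeply and then falls slowly will do. Integration by parts and the substitution $w=z/\nu$ give

$$
\frac1{Z_\alpha}\int\chi_\alpha'(z/\nu)\,\frac{G(\nu)}{\nu^2}\,d\nu=\int\frac{\chi_\alpha(w)}{Z_\alpha}\,\frac{G'(z/w)}{w^2}\,dw\ \longrightarrow\ H(z) \tag{14}
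$$

as $\alpha\uparrow\theta$, uniformly in $z>0$.

Take $\alpha_0$ close to $\theta$ such that $d\mu=G(\nu)\,d\nu/(Z_{\alpha_0}\nu^2)$ has integer mass. This is possible because the mass is continuous in $\alpha_0$ and tends to infinity. Divide $\mu$ into intervals of mass one, and add one pair with norm $\nu_j$ in each.

We keep these norms fixed and let the common angle $\alpha$ vary in an interval $I=[\alpha_0,\alpha_1]$ with $\alpha_0<\alpha_1<\theta$. If $\alpha_0$ is close enough to $\theta$ and $I$ is short enough, Eqs. (11) and (14) put the total force of the pairs within $\frac14$ of $H(z)$ for all $\alpha\in I$. The drift contributes $1$, so

$$
\text{drift}+\text{ladder force}+\text{pair force}\ \ge\ \tfrac12\qquad\text{at every }ze,\ z>0. \tag{15}
$$

None of these choices depends on $J$. Call the resulting store $M'(J,\alpha)$.

Fix $0<r_1<(1-s)\min(1,\min_j\nu_j)$ and $r_0=r_1/\Lambda$. No pair is active at norms up to $r_1$. By Appendix B.2, for large $J$, the run from any cue $x_0$ accepted by $M$ has a first state $X_J(x_0)$ of norm at least $r_0$. This state has norm at most $r_1$, lies within $\rho^{-J}$ of the positive axis, and does not depend on $\alpha$.

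### B.4 Escape near the axis

Equation (15) carries an axial state out of the store. A nearby state could be deflected, however, if it activates only one member of a pair. Averaging over $\alpha$ removes this obstacle.

**Lemma 8 (nearby runs escape).** *Fix $z\in[r_0,r_1]$. All but finitely many $\alpha\in I$ have the following property. If $J_k\to\infty$ and $x_k\to ze$, then the standard run from $x_k$ in $M'(J_k,\alpha)$ diverges for all large $k$.*

**Proof.** For large $J$, the memories that can be active on $\|x\|\ge r_0/2$ come from a fixed finite list of rungs and pairs. On this region the step size is at least some $h_1>0$, uniformly in $\alpha$, where we set $h=\kappa s\|x\|$ outside the supports. The outer radius $U$ is also independent of $\alpha$ and of large $J$. Fix an integer $t_*>2U/h_1$.

An *itinerary* prescribes, for each of at most $t_*$ steps, an active set from the list and a formula for $h$. The formula is $\kappa\ell$ or $1/A$, or $\kappa sz_t$ if the set is empty. We require the two members of each pair to be active together. Following an itinerary formally from $z_0=z$ gives

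$$
z_{t+1}=z_t+h\Big(1-\sum_{i\text{ active}}a_i(z_te)\,\big(z_t-\langle m_i,e\rangle\big)\Big).
$$

Each $z_t(\alpha)$ is real analytic on all of $\mathbb R$, because every denominator is positive. The point $z_te$ lies on a sphere of pair $j$ exactly when

$$
\big(z_t(\alpha)/\nu_j-\cos\alpha\big)^2=s^2-\sin^2\alpha .
$$

This analytic equation fails at $\alpha=\pi/2$, so it has finitely many solutions in $I$. Exclude these solutions for the finitely many itineraries, times and pairs.

Fix a remaining $\alpha$, and suppose that the runs fail to diverge along a subsequence. We show by induction that, along further subsequences, their states at time $t\le t_*$ converge to $z_te$. Here $z_t$ comes from an itinerary, and $z_t\ge z+th_1/2$.

The case $t=0$ is the hypothesis. Given the claim at time $t<t_*$, pass to a subsequence with a constant active set and a constant formula for $h$. The limit $z_te$ lies on no pair sphere. The active pair members are therefore exactly those whose supports contain $z_te$, and they come in complete pairs. The active rungs include all those whose open supports contain $z_te$, and only those whose closed supports do.

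The limiting step is thus axial and extends the itinerary. By Eq. (15), it advances by at least $h_1/2$. This completes the induction. At time $t_*$ the limit has norm greater than $U$, so the runs in the subsequence diverge for large $k$, a contradiction. □

**Proof of Theorem 2.** Draw $\alpha$ uniformly from $I$, and put

$$
\varepsilon_J=\sup_{x_0}\ \Pr_\alpha\big[\text{the run from }x_0\text{ in }M'(J,\alpha)\text{ does not diverge}\big],
$$

where $x_0$ ranges over the cues accepted by $M$. Suppose that $\varepsilon_J\not\to0$. Then there are $J_k\to\infty$ and cues $x_0^k$ for which these probabilities stay above a positive constant. Along a subsequence, $X_{J_k}(x_0^k)\to ze$ for some $z\in[r_0,r_1]$. These states do not depend on $\alpha$, so Lemma 8 and dominated convergence force the probabilities to zero, a contradiction.

Choose $J$ with $\varepsilon_J<\varepsilon$. The update is Borel in $(x,\alpha)$, so Fubini's theorem gives an $\alpha$ for which the rejected cues have $\mathbb P$-measure at least $1-\varepsilon$. Undoing the rescaling gives the store $M'$. □

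## C RELATED WORK

**Local wells and rejection.** The field, boundary balance and the invariance of an isolated support are due to Anonymous (2027), the closest earlier work. Hoover et al. (2025) and Balasubramanian & Shi (2026) study the new minima that overlapping compact wells create. Their energies have no outward drift, so the question of expulsion does not arise. Moriai et al. (2025) reject cues through an additional attractor. The idea that familiarity can have a much larger capacity than recall is older (Bogacz et al., 2001).

**Flows and their discretisations.** Villatoro (2026) shows that the modern Hopfield flow and several of its discretisations share basin cores, which are components of sublevel sets. Proposition 3(iii) is an argument of that kind. Theorems 1 and 5 concern a set that is not a sublevel set, and Theorem 2 shows that energy descent alone does not preserve it.

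**Invariance for discontinuous dynamics.** Alyaseen et al. (2024, Theorem 4.2 and Example 4.4) show that a controller enforcing only the active constraints can lose safety at nonsmooth boundary points, and only there. Our exclusion of single-sphere exits has the same form, and Eq. (4) is the classical one-sided Lipschitz estimate (Filippov, 1988) run backward. Theorem 1 combines the two to bound the set of cues that can reach such a point.

**Mean shift.** When $h=1/A$, the standard update is a mean-shift step with a drift. The quadratic bound in Lemma 7 is the usual one (Comaniciu & Meer, 2002). Convergence through the Łojasiewicz inequality is also established technique (Absil et al., 2005; Yamasaki & Tanaka, 2023). Huang et al. (2018) change the active set to free Epanechnikov mean shift from a nonsmooth stopping point, by adding a boundary sample. The guard also changes the active set, but it discards all wells except one. Its lower bound on $F$ is then no longer tight at the current state, so descent is not automatic, and Theorem 4 is what supplies it.
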